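\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,geometry}
\usepackage{algpseudocode,algorithm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\e}{\boldsymbol e}
\newcommand{\w}{\boldsymbol w}
\newcommand{\ngt}{\operatorname{neg}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\cl}[1]{\lceil #1\rceil}

\title[Symmetric tridiagonal Laplacians and a devil's staircase]{On an eigenvalue counting problem for symmetric tridiagonal Laplacians and its devil's staircase}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{15A18, 15A42, 34D06, 37E10}
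\keywords{Tridiagonal network, eigenvalue ratio, synchronization, rotation number}

\begin{document}

\begin{abstract}
A long chain of symmetrically coupled oscillators cannot have all the nonzero eigenvalues of its Laplacian in a given stability window $[\eta_1,\eta_2]$, $0<\eta_1<\eta_2<\infty$. We determine how many it can have there. Among symmetric tridiagonal Laplacians of order $N$ with nonnegative weights, the least number of eigenvalues outside the window, zero included, is exactly $\cl{N\theta}$. Here $\theta$ is the rotation number of an explicit circle map that depends only on $\eta_2/\eta_1$. As a function of this ratio, $\theta$ is a devil's staircase: it takes every rational value in $(0,1/2]$ on an interval, and these intervals have full measure. For $1\le j<N/2$ we also find the supremum of $\lambda_{j+1}/\lambda_N$ over connected chains. It depends only on $j/N$, and it is attained exactly when $j$ and $N$ are coprime, by a chain that is unique up to scaling. The case $j=1$ is the known optimality of equal weights.
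\end{abstract}

\maketitle

\noindent{\bf Notation.}
Eigenvalues are listed increasingly, $\lambda_1\le\lambda_2\le\dots$, and are counted with multiplicity. For a symmetric matrix $A$, $\ngt A$ is the number of its negative eigenvalues. The standard basis vectors are $\e_1,\e_2,\dots$. For a map $F$, we write $F^k$ for its $k$-th iterate and $F'_\pm$ for its one-sided derivatives. A fraction written $p/q$ is always in lowest terms.

\section{A counting problem and a circle map}

Dieci, Elia and Pugliese \cite{DEP} proved that a nonsymmetric tridiagonal Laplacian can have any spectrum $0=\lambda_1<\lambda_2<\dots<\lambda_N$, whereas a symmetric one satisfies
\begin{equation}\label{known}
\frac{\lambda_2}{\lambda_N}\le\tan^2\frac{\pi}{2N},
\end{equation}
with equality only for equal weights. So, if the Master Stability Function (MSF) is negative only on a bounded window away from $0$, no symmetric weights stabilize all the modes of a long chain. This does not say by how much symmetry fails, and we ask: ``\emph{How many eigenvalues of a symmetric tridiagonal Laplacian must stay outside a given window, and which weights leave out the fewest?}''

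We answer this for every $N$ and every window $[\eta_1,\eta_2]\subset(0,\infty)$. If zero weights are allowed, the least number is $\cl{N\theta}$, where $\theta$ is a rotation number determined by $\eta_2/\eta_1$. Connected chains achieve the same number, except at finitely many ratios for each $N$ (Theorem~\ref{count}). The function $\theta$ is a devil's staircase (Theorem~\ref{stair}). For instance, a third of the eigenvalues must be given up for every ratio from $3$ to $2+\sqrt3$, so widening the window within this range gains nothing. We also extend \eqref{known}, with the best constant, to $\lambda_{j+1}/\lambda_N$ for all $j<N/2$ (Theorem~\ref{ratio}). When $j$ and $N$ are coprime, the extremal chain has equal weights except at $j-1$ evenly spread nodes.

The closest earlier results concern $j=1$. Inequality \eqref{known} is equivalent to the theorem of Boyd, Diaconis, Sun and Xiao \cite{BDSX} on the fastest mixing Markov chain on a path. It also follows from the theorem of Forsythe and Straus \cite{FS} on optimal diagonal scaling. Fill and Kahn \cite{FK} showed that equal weights remain optimal for several other measures of mixing. The spectra of symmetric weighted Laplacians on four nodes are studied in \cite{CFGL,EJT}, and optimal nonsymmetric chains in \cite{DEP2}. We know of no earlier work on the counting problem, or on the best bound for $\lambda_{j+1}/\lambda_N$ with general $j$ and $N$. The results for $j=1$ rest on convexity, which is not available for higher eigenvalues. We use instead a comparison between two Sturm sequences and one orbit of a circle map.

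The rest of this section fixes the setting and introduces that map. Section~\ref{sec:opt} constructs the extremal chains and proves their optimality. Section~\ref{sec:stair} describes $\theta$, Section~\ref{sec:ex} has examples, and Section~\ref{sec:concl} concludes.

\subsection{Symmetric chains and the MSF}

\begin{defn}
For $N\ge2$ and $\w\in\R^{N-1}$, let
\[
S(\w)=\sum_{k=1}^{N-1}w_k(\e_k-\e_{k+1})(\e_k-\e_{k+1})^T .
\]
These are all the real symmetric tridiagonal matrices with zero row sums. We call $S(\w)$ a \emph{chain} if all $w_k\ge0$, and a \emph{connected chain} if all $w_k>0$. The chain with all weights equal to $1$ is denoted by $T$.
\end{defn}

A connected chain has simple eigenvalues, the smallest being $0$. Since we may rescale the weights, only the \emph{relative width} $s=(\eta_2-\eta_1)/(\eta_2+\eta_1)\in(0,1)$ of the window matters. We therefore take the window to be
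\[
W_s=[\,2(1-s),\,2(1+s)\,],
\]
and we let $n_s(S)$ be the number of eigenvalues of $S$ outside $W_s$. This count includes the eigenvalue $0$.

To see what $n_s$ means for a network, couple $N$ identical agents through a connected chain $S$ and a matrix $E$:
\[
\dot{\boldsymbol\xi}_i=\boldsymbol f(\boldsymbol\xi_i)-\sum_{l=1}^N S_{il}E\boldsymbol\xi_l,\qquad i=1,\dots,N.
\]
The linearization about a synchronous orbit $\boldsymbol\xi$ splits into the modes $\dot{\boldsymbol v}=(D\boldsymbol f(\boldsymbol\xi)-\eta E)\boldsymbol v$, with $\eta=\lambda_1,\dots,\lambda_N$. The MSF is the largest Lyapunov exponent of this equation as a function of $\eta$; see \cite{PC}. Suppose that it is negative inside the window and positive at every $\eta>0$ outside it. Then $n_s(S)-1$ is the number of unstable transverse modes.

\subsection{Linear algebra background}

Put $a=(1+s)/2$ and $b=(1-s)/2$, so that
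\[
a+b=1,\qquad a-b=s,\qquad W_s=[4b,4a].
\]
Let $K$ be the tridiagonal matrix of order $N-1$ with $2$ on the diagonal and $-1$ next to it. When no weight is zero, set
\[
R=\diag(1/w_1,\dots,1/w_{N-1}),\qquad X=a(K-4bR),\qquad Y=b(4aR-K).
\]

\begin{lemma}\label{inertia}
If no weight is zero, then $S=S(\w)$ has $\ngt X$ eigenvalues in $(0,4b)$ and $\ngt Y$ eigenvalues in $(-\infty,0)\cup(4a,\infty)$, and
\[
n_s(S)=1+\ngt X+\ngt Y.
\]
Moreover, $X$ (respectively, $Y$) is singular if and only if $4b$ (respectively, $4a$) is an eigenvalue of $S$.
\end{lemma}

\begin{proof}
We have $S=B^TR^{-1}B$, where $B$ has rows $(\e_k-\e_{k+1})^T$, and $BB^T=K$ is positive definite. So the spectrum of $S$ consists of $0$ and of the eigenvalues $\lambda\neq0$ of $K^{1/2}R^{-1}K^{1/2}$. The matrices $K^{-1/2}XK^{-1/2}$ and $K^{-1/2}YK^{-1/2}$ have eigenvalues $a(1-4b/\lambda)$ and $b(4a/\lambda-1)$. Now apply Sylvester's law of inertia.
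\end{proof}

The pivots in the $LDL^T$ factorizations of $X$ and $Y$ are $x_1=X_{11}$, $y_1=Y_{11}$ and
\begin{equation}\label{pivots}
x_k=X_{kk}-\frac{a^2}{x_{k-1}},\qquad y_k=Y_{kk}-\frac{b^2}{y_{k-1}},\qquad k=2,\dots,N-1 .
\end{equation}
If no pivot before the last one vanishes, the signs of the pivots give the inertia. We have scaled $X$ and $Y$ so that the weights cancel in their sum:
\begin{equation}\label{cancel}
X_{kk}+Y_{kk}=2s\qquad\text{for all }k .
\end{equation}

\subsection{The circle map}

For $t\in\R$, let $z(t)=\cot\pi t$, with $z(t)=\infty$ at the integers. We regard $\infty$ as positive and larger than every real number. A point $t$ is determined by $\fl t$ and $z(t)$. Of two points with the same integer part, the larger one has the smaller $z$.

\begin{defn}\label{defF}
For $0<s<1$, let
\[
f_s(z)=\begin{cases}2s-1/z,& z>0,\\ \infty,& z=0,\\ 2s-s^2/z,& z<0.\end{cases}
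\]
Define $F_s:\R\to\R$ by
\[
z(F_s(t))=f_s(z(t)),\qquad
\fl{F_s(t)}=\begin{cases}\fl t,& z(t)>0,\\ \fl t+1,& z(t)\le0,\end{cases}
\]
and let $\theta(s)=\lim_{k\to\infty}F_s^k(0)/k$ be its rotation number.
\end{defn}

Call a continuous increasing map $M$ on an interval \emph{projective} if $z(M(t))$ is a M\"obius function of $z(t)$, with a real matrix of determinant $1$. On an interval of length less than $1$, a projective map with three fixed points is the identity. On such an interval we also have
\begin{equation}\label{proj}
M'(t)M'(t')=\left(\frac{\sin\pi(M(t)-M(t'))}{\sin\pi(t-t')}\right)^2,\qquad t\ne t',
\end{equation}
because the matrix preserves the determinant of the vectors $(\cos\pi t,\sin\pi t)$ and $(\cos\pi t',\sin\pi t')$.

\begin{lemma}\label{basic}
\begin{itemize}
\item[(i)] $F_s$ is an increasing homeomorphism, continuous in $s$, with $F_s(t+1)=F_s(t)+1$ and $F_s(1/2)=1$. It is projective between consecutive points of $\frac12\Z$, and at each of these points $(F_s)'_+/(F_s)'_-=s^{-2}$.
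\item[(ii)] If $s'<s$, then $F_{s'}\ge F_s$, and $F_{s'}^k>F_s^k$ everywhere for $k\ge2$. For $s'<s$ in a compact subset of $(0,1)$, we have $F_{s'}^2\ge F_s^2+c\,(s-s')$ with a constant $c>0$.
\end{itemize}
\end{lemma}

\begin{proof}
The two branches of $f_s$ are increasing M\"obius maps, and the definition matches their limits at $z=0$ and $z=\infty$. Off $\frac12\Z$, we have $F_s'=f_s'(z)(1+z^2)/(1+f_s(z)^2)$. The left and right limits of this expression are $1$ and $s^{-2}$ at $t=1/2$. At $t=0$ they are $s^2/(1+4s^2)$ and $1/(1+4s^2)$. This gives (i).

For $t\notin\frac12+\Z$, we have $-\pi\,\partial_sF_s=\partial_sf_s/(1+f_s^2)\ge2/(1+f_s^2)$. This is bounded below when $t$ stays away from $\frac12+\Z$. Write
\[
F_{s'}^2(t)-F_s^2(t)=\big[F_{s'}(F_{s'}(t))-F_{s'}(F_s(t))\big]+\big[F_{s'}(F_s(t))-F_s(F_s(t))\big].
\]
Both brackets are nonnegative. On a compact parameter interval, the derivatives $F_s'$ lie between positive constants. Since $F_s(1/2)=1$, the points $t$ and $F_s(t)$ cannot both be close to $\frac12+\Z$. So one of the brackets is at least $c\,(s-s')$, and (ii) follows.
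\end{proof}

We will use the following classical facts about an increasing homeomorphism $F$ with $F(t+1)=F(t)+1$; see \cite[Chapter 11]{KH} and \cite[Chapter VI]{Herman}.
\begin{itemize}
\item[(R1)] The rotation number $\theta$ is continuous and nondecreasing in $F$. For integers $i$ and $k\geq1$, it equals $i/k$ if $F^k(t)-t-i$ vanishes somewhere. Otherwise, $\theta-i/k$ is nonzero and has the sign of this function.
\item[(R2)] Let $\theta=p/q$ and $G=F^q-p$. A periodic orbit and its integer translates form a set with $q$ points in each interval $[t,t+1)$, and $F$ shifts this set by $p$ places. Thus $F$ permutes the $q$ gaps of the set cyclically modulo $1$. As $F$ commutes with $G$, if $G(t)-t$ has constant sign in one open gap, it has that sign in all of them.
\item[(R3)] (Denjoy.) If $\theta$ is irrational, $F$ is piecewise smooth, and $\log F'$ has bounded variation over a period, then $F(g(y))=g(y+\theta)$ for an increasing homeomorphism $g$ with $g(0)=0$ and $g(y+1)=g(y)+1$.
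\end{itemize}

\section{The optimal symmetric chains}\label{sec:opt}

We first find the widths at which $0$ is a periodic point of $F_s$. From each of these periodic orbits we build a chain, and then we show that no chain does better.

\subsection{Critical widths}

\begin{lemma}\label{half}
We have $\theta(s)\le1/2$, with equality if and only if $s\le1/3$.
\end{lemma}

\begin{proof}
Since $f_s(\infty)=2s>0$, we have $F_s^2(0)<1$, and so $\theta\le1/2$. If $s\le1/3$, then $f_s(1)=2s-1<0$ and $f_s^2(1)=2s+s^2/(1-2s)\le1$. Hence $F_s^2(1/4)\ge5/4$ and $\theta=1/2$.

Conversely, suppose that $F_s^2(t)=t+1$. This orbit avoids $\frac12\Z$, because $F_s^2(0)<1$. So it has a point with $0<z<\infty$ and $f_s(z)<0$. The equation $f_s^2(z)=z$ reads $(z-2s)(1/z-2s)=s^2$, and both factors are positive. It follows that $2s<1$ and $s^2\le(1-2s)^2$, that is, $s\le1/3$.
\end{proof}

\begin{lemma}\label{critical}
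For each $p/q\in(0,1/2)$ there is exactly one width $s_{p/q}\in(0,1)$ at which $F_s^q(0)=p$. We have $\theta(s)>p/q$ for $s<s_{p/q}$, and $\theta(s)=p/q$ for $s=s_{p/q}$ and for all slightly larger $s$.
\end{lemma}

\begin{proof}
By Lemma~\ref{basic}, $F_s^q(0)$ is continuous and strictly decreasing in $s$. It exceeds $p$ for $s\le1/3$, by Lemma~\ref{half} and (R1). For $s=1$, the iterates $f_s^k(\infty)=(k+1)/k$ are all positive, so $F_s^q(0)<1/2$ for $s$ near $1$. Hence $s_{p/q}$ exists and is unique.

Let $s=s_{p/q}$ and $G=F_s^q-p$. The orbit of $0$ and its integer translates contain $\frac12\Z$, since $F_s(1/2)=1$. So $G$ is projective on each gap of this set, and it fixes the endpoints. Therefore $G(t)-t$ has constant sign (positive, negative or zero) in each open gap, and by (R2) the sign is the same in all gaps. If it were not positive, we would have $G'_+(0)\le1\le G'_-(0)$. But the orbit meets $\frac12\Z$ twice in a period, so the chain rule gives $G'_+(0)/G'_-(0)=s^{-4}>1$.

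Thus $G(t)\ge t$, with strict inequality inside the gaps. For $s'<s$, we get $F_{s'}^q(t)>t+p$ for all $t$, and so $\theta(s')>p/q$. For $s'$ slightly larger than $s$, the function $F_{s'}^q(t)-t-p$ is negative at $0$ and positive somewhere, and so $\theta(s')=p/q$.
\end{proof}

Set $s_\omega=0$ for $\omega\ge1/2$. Since $\theta$ is nonincreasing, for every rational $\omega>0$ we have
\begin{equation}\label{galois}
\theta(s)\le\omega\quad\text{if and only if}\quad s\ge s_\omega .
\end{equation}
Moreover, $s_\omega$ is strictly decreasing for $\omega\le1/2$, because $\theta(s_\omega)=\omega$ when $\omega<1/2$.

\subsection{Building the chains}

Given $p/q\in(0,1/2)$, Algorithm~\ref{algo} returns a chain of order $q$, which we denote by $S_{p/q}$.

\begin{algorithm}[H]
\caption{{\tt WindowChain}}\label{algo}
\begin{algorithmic}[1]
\State Solve the monotone equation $F_s^q(0)=p$ for $s=s_{p/q}$.
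\State Set $z_0=\infty$ and $z_k=f_s(z_{k-1})$ for $k=1,\dots,q-1$.
\State Set $w_1=\dots=w_{q-1}=1$.
\State For each $k$ with $z_k<0$, put $\tau=|z_k|/s$ and reset
\[
w_k=\frac{2}{2+\tau},\qquad w_{k+1}=\frac{2}{2+1/\tau}.
\]
\State Return $S_{p/q}=S(\w)$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{build}
Algorithm~\ref{algo} is well defined. It returns a connected chain whose weights equal $1$, except on the two links at each of the nodes $\cl{iq/p}$, $i=1,\dots,p-1$, where they are smaller. With $s=s_{p/q}$,
\[
\lambda_{p+1}(S_{p/q})=2(1-s),\qquad \lambda_q(S_{p/q})=2(1+s).
\]
\end{thm}

\begin{proof}
For $0<k<q$, the number $kp/q$ is not an integer. By (R1), $F_s^k(0)$ is not an integer either, and $\fl{F_s^k(0)}=\fl{kp/q}$. Also $F_s^{q-1}(0)=p-1/2$. Hence $z_1,\dots,z_{q-2}$ are finite and nonzero, and $z_{q-1}=0$. The negative $z_k$ are those with $k=\fl{iq/p}$, $i=1,\dots,p-1$. Since $q/p>2$, no two of these indices are consecutive. So Step~4 acts on disjoint pairs of links, at the stated nodes.

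For $k=1,\dots,q-1$, define
\begin{equation}\label{split}
(x_k,y_k)=\begin{cases}(az_k,\ bz_k),& z_k\ge0,\\ (az_k/s,\ -bz_k/s),& z_k<0.\end{cases}
\end{equation}
Then $x_k+y_k=z_k$, and $a^2/x_k+b^2/y_k=2s-z_{k+1}$ for $k\le q-2$. We claim that these numbers are the pivots of $X$ and $Y$. Let $u_k=y_k/b$ and $1/u_0=0$. The recursion for $z_k$ gives
\[
u_k+\frac1{u_{k-1}}=\begin{cases}
2s,& z_{k-1}>0,\ z_k\ge0,\\
2s+(1+s)\tau,& z_k=-s\tau<0,\\
2s+(1+s)/\tau,& z_{k-1}=-s\tau<0 .
\end{cases}
\]
In each case the right side equals $2(1+s)/w_k-2=Y_{kk}/b$. So the $y_k$ satisfy \eqref{pivots}. By \eqref{cancel} and the two relations after \eqref{split}, the $x_k$ satisfy it too.

The last pivots are $x_{q-1}=y_{q-1}=0$. All the other $y_k$ are positive, and exactly $p-1$ of the $x_k$ are negative. Thus $X$ and $Y$ are singular, with $\ngt X=p-1$ and $\ngt Y=0$. The result follows from Lemma~\ref{inertia}.
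\end{proof}

\subsection{A lower bound for all weights}

\begin{thm}\label{lower}
For every $\w\in\R^{N-1}$ and every $s\in(0,1)$, we have $n_s(S(\w))\ge F_s^N(0)$. Consequently, $n_s(S(\w))\ge N\theta(s)$.
\end{thm}

\begin{proof}
Let $S=S(\w)$ and $s<s'<1$. The eigenvalues of $S$ in $W_s$ are interior to $W_{s'}$. So $n_{s'}(S(\w'))\le n_s(S)$ for all $\w'$ near $\w$. The leading principal minors of $X$ and $Y$ are nonzero polynomials in the $1/w_k'$. Hence we can choose $\w'$ so that no weight, and no pivot for the width $s'$, vanishes. Lemma~\ref{compare} below then gives $n_s(S)>F_{s'}^N(0)$, and we let $s'\downarrow s$. The second statement follows from (R1), because $n_s(S)$ is an integer.
\end{proof}

Suppose now that no weight and no pivot vanishes. For $k=1,\dots,N$, let $m_k$ be the number of negative terms among $x_1,y_1,\dots,x_{k-1},y_{k-1}$. Put
\[
\zeta_1=2s,\qquad \zeta_{k+1}=2s-\frac{a^2}{x_k}-\frac{b^2}{y_k}.
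\]
By \eqref{pivots} and \eqref{cancel}, $\zeta_k=x_k+y_k$ for $k\le N-1$. Let $t_k$ be the point with $\fl{t_k}=m_k$ and $z(t_k)=\zeta_k$.

\begin{lemma}\label{compare}
With this notation, $t_1=F_s(0)$, $t_{k+1}\ge F_s(t_k)$ for $1\le k\le N-1$, and $t_N<n_s(S)$. In particular, $F_s^N(0)<n_s(S)$.
\end{lemma}

\begin{proof}
The value of $t_1$ is immediate, and $t_N<m_N+1=n_s(S)$ by Lemma~\ref{inertia}.

If $\zeta_k\le0$, at least one of $x_k,y_k$ is negative. So $\fl{t_{k+1}}\ge\fl{F_s(t_k)}$ in all cases, and we need only consider equal integer parts. If $\zeta_k=0$, then $F_s(t_k)$ is an integer and there is nothing to prove. Two cases remain:
\[
\text{(a)}\ \ x_k>0\text{ and }y_k>0;\qquad\qquad\text{(b)}\ \ x_ky_k<0\text{ and }\zeta_k<0 .
\]
We apply the identity
\[
\frac{a^2}{x}+\frac{b^2}{y}-\frac{(a\pm b)^2}{x+y}=\frac{(ay\mp bx)^2}{xy(x+y)},
\]
with the upper signs in case (a) and the lower signs in case (b). Since $a+b=1$ and $a-b=s$, it gives
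\begin{equation}\label{deficit}
f_s(\zeta_k)-\zeta_{k+1}=\frac{(ay_k\mp bx_k)^2}{x_ky_k\zeta_k}.
\end{equation}
The denominator is positive in both cases. So $\zeta_{k+1}\le f_s(\zeta_k)$, which means that $t_{k+1}\ge F_s(t_k)$. The last claim follows because $F_s$ is increasing.
\end{proof}

\subsection{Optimal ratios and optimal counts}

For $1\le j<N/2$, write $j/N=p/q$ and let $S_{j,N}$ be the direct sum of $\gcd(j,N)$ copies of $S_{p/q}$. This is a chain of order $N$. By Theorem~\ref{build}, with $s=s_{j/N}$,
\begin{equation}\label{blocks}
\lambda_{j+1}(S_{j,N})=2(1-s),\qquad\lambda_N(S_{j,N})=2(1+s).
\end{equation}
For $j\ge N/2$, let $S_{j,N}$ be the chain with weights $1,0,1,0,\dots$. It has $\fl{N/2}\ge N-j$ eigenvalues equal to $2$.

\begin{thm}\label{ratio}
Let $1\le j<N/2$ and $s=s_{j/N}$.
\begin{itemize}
\item[(i)] For every connected chain $S$ of order $N$, and for $i=1,\dots,j$,
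\begin{equation}\label{ratiobound}
\frac{\lambda_{i+1}(S)}{\lambda_{i+N-j}(S)}\le\frac{1-s}{1+s}.
\end{equation}
\item[(ii)] The supremum of $\lambda_{j+1}/\lambda_N$ over connected chains is $(1-s)/(1+s)$.
\item[(iii)] Equality holds in \eqref{ratiobound} if and only if $\gcd(j,N)=1$, $i=j$, and $S$ is a positive multiple of $S_{j/N}$.
\end{itemize}
\end{thm}

\begin{proof}
\noindent{\bf Point (i).}
If \eqref{ratiobound} fails, a multiple of $S$ has $N-j$ eigenvalues in $W_{s'}$ for some $s'\in(0,s)$. Theorem~\ref{lower} gives $\theta(s')\le j/N$, which contradicts \eqref{galois}.

\smallskip\noindent{\bf Point (ii).}
This follows from (i) and \eqref{blocks}, since $S_{j,N}$ is a limit of connected chains.

\smallskip\noindent{\bf Point (iii).}
The conditions are sufficient by Theorem~\ref{build}. Conversely, suppose that equality holds, and rescale $S$ so that $\lambda_{i+1},\dots,\lambda_{i+N-j}\in W_s$. Write $j/N=p/q$ and $t_k^*=F_s^k(0)$, so that $t_N^*=j$. Let $z_k=z(t_k^*)$, as in Algorithm~\ref{algo}.

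We keep $S$ fixed and form $a,b,X,Y$, the pivots, and $m_k,\zeta_k,t_k$ for a width $s'>s$. Up to a positive factor, each leading principal minor of $X$ or $Y$ is a nonzero polynomial in $s'$. So no pivot vanishes when $s'-s$ is small, and all limits below are taken as $s'\downarrow s$. Since $n_{s'}(S)\le j$, Lemma~\ref{compare} gives
\[
F_{s'}^k(0)\le t_k<F_{s'}^{-(N-k)}(j).
\]
Therefore $t_k\to t_k^*$ for $k=1,\dots,N$.

Let $1\le k\le q-2$. Neither $t_k^*$ nor $t_{k+1}^*$ is an integer, and $z_k\ne0$. So we are eventually in case (a) or case (b) of Lemma~\ref{compare}, according to the sign of $z_k$, and \eqref{deficit} tends to $0$. The pivots $x_k,y_k$ stay bounded. In case (a) they lie in $(0,\zeta_k)$. In case (b), if they were unbounded, then along a sequence we would have $y_k/x_k\to-1$, and \eqref{deficit} would tend to $s^2/|z_k|\neq0$. Hence $ay_k\mp bx_k\to0$. Together with $x_k+y_k\to z_k$, this shows that $(x_k,y_k)$ tends to the pair \eqref{split}, whose entries are nonzero.

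By \eqref{pivots}, $x_{q-1}$ and $y_{q-1}$ then have finite limits, with sum $z_{q-1}=0$. If these limits were nonzero, $\zeta_q$ would have a finite limit. This is impossible, because $t_q\to p$. So the first $q-1$ pairs of pivots tend to those of $S_{p/q}$. The pivots determine the diagonal of $Y$, and hence $w_1,\dots,w_{q-1}$ are the weights of $S_{p/q}$.

Suppose that $N>q$. Then $x_q$ and $y_q$ are defined, and
\[
x_{q-1}x_q=X_{qq}x_{q-1}-a^2,\qquad y_{q-1}y_q=Y_{qq}y_{q-1}-b^2
\]
are eventually negative. Thus $m_{q+1}=m_{q-1}+2=p+1$. This contradicts $t_{q+1}\to F_s(p)<p+1$. Therefore $N=q$ and $S=S_{p/q}$. The eigenvalues of this chain in $W_s$ are exactly $\lambda_{j+1},\dots,\lambda_N$, so $i=j$.
\end{proof}

We can now answer the question of the introduction.

\begin{thm}\label{count}
Let $N\ge2$, $0<s<1$ and $j=\cl{N\theta(s)}$. The least value of $n_s$ over all chains of order $N$ is $j$, and negative weights do not lower it. The least value over connected chains is also $j$, with one exception: if $j<N/2$, $\gcd(j,N)>1$ and $s=s_{j/N}$, it is $j+1$.
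\end{thm}

\begin{proof}
The lower bound is Theorem~\ref{lower}. By \eqref{galois}, $s\ge s_{j/N}$, and so $n_s(S_{j,N})\le j$.

Next, let $l\geq1$ be an integer with $s>s_{l/N}$. Then $S_{l,N}$ has at least $N-l$ eigenvalues in the interior of $W_s$. Replacing its zero weights by small positive ones, we get a connected chain with $n_s\le l$. If $s>s_{j/N}$, we take $l=j$. Otherwise $s=s_{j/N}$ and $j<N/2$. By Theorem~\ref{ratio}, a connected chain with $n_s=j$ then exists if and only if $\gcd(j,N)=1$. If it does not exist, we take $l=j+1$.
\end{proof}

The next consequence is the theorem of \cite{BDSX} when $j=1$.

\begin{coro}
Let $1\le j<N/2$. Among symmetric tridiagonal stochastic matrices $\Pi$ of order $N$, the least value of the $(j+1)$-st largest modulus of an eigenvalue is $s_{j/N}$.
\end{coro}

\begin{proof}
The matrix $S=2(I-\Pi)$ is a chain, and $n_s(S)$ counts the eigenvalues of $\Pi$ of modulus greater than $s$. So Theorem~\ref{lower} and \eqref{galois} give the lower bound. It is attained by $I-S_{j,N}/2$, which is stochastic because all the weights are at most $1$.
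\end{proof}

\begin{rem}\label{cosine}
Let $s=\cos\varphi$. Iterating $z\mapsto2s-1/z$ from $\infty$ gives $\sin(k+1)\varphi/\sin k\varphi$. Hence $s_{1/N}=\cos(\pi/N)$ and $S_{1/N}=T$, and Theorem~\ref{ratio} with $j=1$ is \eqref{known}. For $z<0$ we have $f_s(z)<2s-1/z$. So, at $\varphi=p\pi/q$ with $p\ge2$, we get $F_s^q(0)>p$ and $s_{p/q}>\cos(p\pi/q)$. Thus connected chains satisfy
\[
\frac{\lambda_{j+1}}{\lambda_N}\le\tan^2\frac{j\pi}{2N},\qquad 1\le j<N/2,
\]
but this is the best constant only when $j$ divides $N$.
\end{rem}

\begin{rem}
A further symmetric link between any two nodes is a perturbation of rank one. By interlacing, it changes $n_s$ by at most $1$. So at least $\cl{N\theta(s)}-1$ such links must be added to a chain before all $N-1$ transverse eigenvalues can lie in $W_s$. Likewise, every symmetric ring has $n_s\ge\cl{N\theta(s)}-1$, so rings have the same optimal limiting fraction $\theta(s)$ as chains.
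\end{rem}

\section{The devil's staircase}\label{sec:stair}

The two branches of $f_s$ are represented by the matrices
\[
P=\begin{bmatrix}2s&-1\\1&0\end{bmatrix},\qquad Q=\begin{bmatrix}2&-s\\1/s&0\end{bmatrix},
\]
both of determinant $1$. For $p/q\in(0,1/2)$, let $M_{p/q}(s)=A_{q-1}\cdots A_1A_0$, where $A_k=Q$ if $\fl{(k+1)p/q}>\fl{kp/q}$, and $A_k=P$ otherwise.

\begin{thm}\label{stair}
\begin{itemize}
\item[(i)] The function $\theta$ is continuous and nonincreasing, and it maps $(0,1)$ onto $(0,1/2]$. It equals $1/2$ exactly on $(0,1/3]$.
\item[(ii)] Each $p/q\in(0,1/2)$ is taken on a closed interval of positive length. Its left endpoint is $s_{p/q}$. Its right endpoint is the smallest $s>s_{p/q}$ at which $|\tr M_{p/q}(s)|=2$.
\item[(iii)] The set of $s$ for which $\theta(s)$ is irrational has Lebesgue measure zero.
\end{itemize}
\end{thm}

The mechanism behind (iii) is known. For the translates of a circle map with one break, the statement is due to Khanin and Vul \cite{KV}. Dzhalilov and Khanin \cite{DK} proved that the invariant measure of such a map is singular, and the second step below is a version of their result. For the relation between maps with breaks and pairs of $2\times2$ matrices, see \cite{GK}. Our maps have two breaks and are not translates of one another, so we give a full proof.

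\begin{proof}
\noindent{\bf Point (i).}
This follows from Lemmas~\ref{basic} and~\ref{half}, from (R1), and from $\theta(\cos(\pi/m))=1/m$ for all $m\ge3$.

\smallskip\noindent{\bf Point (ii).}
By (i) and Lemma~\ref{critical}, only the right endpoint remains to be found. Let $\theta(s)=p/q$ with $s>s_{p/q}$, and put $G=F_s^q-p$ and $M=M_{p/q}(s)$. Since $G(0)<0$, the periodic orbits avoid $\frac12\Z$. Take a periodic orbit with its integer translates, and let $t$ be its smallest positive point. By (R2), $\fl{F_s^k(t)}=\fl{kp/q}$. So $G$ is projective near $t$, with matrix $M$.

Suppose that $s$ is interior to the interval. Comparing with a smaller and a larger parameter in the interval, we see from Lemma~\ref{basic}(ii) that $G(t)-t$ takes both signs. If $M=\pm I$, the fixed points of $G$ form an open and closed set, so $G$ is the identity, which is false. If $M\ne\pm I$ and $|\tr M|\le2$, then $M$ fixes at most one value of $z$. There is then only one periodic orbit, and by (R2) the function $G(t)-t$ does not change sign, which is again false. Hence $|\tr M|>2$.

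At the right endpoint, $G(t)\le t$ for all $t$, since otherwise the interval would extend further. So $G'=1$ at the fixed points of $G$, and $|\tr M|=2$.

\smallskip\noindent{\bf Point (iii).}
A monotone function has a finite derivative almost everywhere. So it is enough to derive a contradiction from the assumption that $\theta(s)$ is irrational and $\theta'(s)$ exists and is finite. Write $F=F_s$ and $\theta=\theta(s)$, and let $g$ be the conjugacy in (R3). Recall that a continued fraction convergent $p/q$ of an irrational number $\omega$ satisfies $|q\omega-p|<1/q$. Also, for $0<k<q$, the distance from $k\omega$ to $\Z$ exceeds both $|q\omega-p|$ and $1/(2q)$.

\smallskip\noindent\emph{Step 1: $g'>0$ almost everywhere.}
Let $H=F^2$ and $\omega=2\theta$, and let $V$ be the variation of $\log H'$ over a period. There is $C>0$ such that $2\theta(s-\varepsilon)-\omega<C\varepsilon$ for all small $\varepsilon>0$. Take a convergent $p/q>\omega$ with $q$ large, and put
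\[
d=p-q\omega,\qquad\varepsilon=\frac{d}{Cq},\qquad\widetilde H=F_{s-\varepsilon}^2 .
\]
The rotation number of $\widetilde H$ is less than $p/q$, so $\widetilde H^q(t)<t+p$ for all $t$. By Lemma~\ref{basic}, $\widetilde H\ge H+c\varepsilon$, with $c>0$ independent of $q$.

Fix $y$, and let $I_i=[g(y+i\omega),g(y+i\omega+d)]=H^i(I_0)$. The intervals $I_0,\dots,I_{q-1}$ are disjoint modulo $1$. So, for $i\le q$, the derivative of $H^i$ varies on $I_0$ by a factor of at most $e^V$. Let $v_i=H^{-i}(\widetilde H^i(g(y)))$. Then
\[
H^i(v_i)-H^i(v_{i-1})\ge c\varepsilon,\qquad g(y)=v_0<v_1<\dots<v_q<H^{-q}(g(y)+p)=g(y+d).
\]
All the $v_i$ lie in $I_0$, and hence $(v_i-v_{i-1})/|I_0|\ge e^{-V}c\varepsilon/|I_i|$. Summing over $i$ gives $c\varepsilon\sum_{i=1}^q1/|I_i|\le e^V$. We integrate over $y\in[0,1]$. The $q$ terms have the same integral, so
\[
\int_0^1\frac{d}{g(y+d)-g(y)}\,\mathrm dy\le\frac{Ce^V}{c}.
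\]
As $q\to\infty$ we have $d\to0$, and Fatou's lemma gives $\int_0^1\mathrm dy/g'(y)<\infty$.

\smallskip\noindent\emph{Step 2: this is incompatible with the breaks.}
By Step~1, there is a point $\bar y$ such that $g$ has a finite positive derivative at both $\bar y$ and $\bar y-\theta$. Put $\kappa=g'(\bar y-\theta)/g'(\bar y)$. Now let $p/q$ run through the convergents of $\theta$, and set
\[
\Phi=F^{q-1}-p,\qquad D=\{m-i\theta:\ m\in\Z,\ 0\le i\le q-1\}.
\]
By Lemma~\ref{basic}(i), $\Phi$ is projective between consecutive points of $g(D)$, and $\Phi'_+/\Phi'_-\ge s^{-2}$ at each point of $g(D)$. The points of $D$ are more than $1/(2q)$ apart, and one of them, $y^*$, is within $2/q$ of $\bar y$.

For $l=-2,\dots,2$, let $r_l=g(y^*+l/(4q))$. Then
\[
\Phi(r_l)=g\big(y^*+l/(4q)-\theta+(q\theta-p)\big).
\]
The arguments of $g$ in $r_l$ and in $\Phi(r_l)$ are within $4/q$ of $\bar y$ and $\bar y-\theta$, respectively. So, for $l\ne l'$, as $q\to\infty$,
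\[
r_l-r_{l'}\to0,\qquad\frac{\Phi(r_l)-\Phi(r_{l'})}{r_l-r_{l'}}\to\kappa .
\]
The map $\Phi$ is projective on $[r_0,r_2]$. By \eqref{proj}, each of the products $\Phi'_+(r_0)\Phi'(r_1)$, $\Phi'_+(r_0)\Phi'(r_2)$ and $\Phi'(r_1)\Phi'(r_2)$ tends to $\kappa^2$. Hence $\Phi'_+(r_0)\to\kappa$. The same argument on $[r_{-2},r_0]$ gives $\Phi'_-(r_0)\to\kappa$. This contradicts $\Phi'_+(r_0)/\Phi'_-(r_0)\ge s^{-2}>1$.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Five agents}
For $p/q=2/5$, the equation $z_4=0$ gives $s_{2/5}=1/\sqrt6$. Then $z_2=-s$ and $\tau=1$, so Algorithm~\ref{algo} returns $\w=(1,\frac23,\frac23,1)$. The eigenvalues are
\[
0,\qquad\frac{4-\sqrt{10}}3,\qquad2-\frac2{\sqrt6},\qquad\frac{4+\sqrt{10}}3,\qquad2+\frac2{\sqrt6}.
\]
Thus the largest value of $\lambda_3/\lambda_5$ is $(\sqrt6-1)/(\sqrt6+1)\approx0.420$. Equal weights give $0.382$, and splitting $T$ into equally weighted chains of orders $2$ and $3$, optimally scaled, gives $1/3$. The bound of Remark~\ref{cosine} is $0.528$.

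\subsection{The first steps of the staircase}
Table~\ref{tab} follows from Theorem~\ref{stair}. For comparison, the eigenvalues of $T$ are $4\sin^2(k\pi/2N)$, $0\le k<N$. As $N\to\infty$, the best multiple of $T$ therefore leaves out a fraction $\frac2\pi\arcsin\sqrt{\eta_1/\eta_2}$ of its eigenvalues. At $\eta_2/\eta_1=3$ this is $0.392$, while the optimum is $1/3$.

\begin{table}[ht]
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{c|c|c|c}
$\theta$ & $\tr M_\theta(s)$ & range of $s$ & range of $\eta_2/\eta_1$\\ \hline
$1/2$ & & $(0,\frac13]$ & $(1,2]$\\
$2/5$ & $18s^3-20s+4/s$ & $[\frac1{\sqrt6},\frac{\sqrt{13}-1}6]$ & $[\frac{7+2\sqrt6}5,\frac{4+\sqrt{13}}3]$\\
$1/3$ & $6s^2-4$ & $[\frac12,\frac1{\sqrt3}]$ & $[3,2+\sqrt3]$\\
$1/4$ & $12s^3-11s+1/s$ & $[\frac1{\sqrt2},\frac{3+\sqrt{33}}{12}]$ & $[3+2\sqrt2,\frac{7+\sqrt{33}}2]$
\end{tabular}
\medskip
\caption{Windows on which the optimal fraction $\theta$ is constant.}\label{tab}
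\end{table}

\subsection{R\"ossler oscillators}
In \cite{DEP}, a chain of $64$ R\"ossler agents is synchronized with nonsymmetric weights. The window computed there is $[0.19,4.61]$, so $s=221/240$. Since $s<\cos(\pi/8)$, we have $\theta(s)>1/8$. The iterates $f_s^k(\infty)$, $k=1,\dots,14$, are approximately
\[
1.84,\ 1.30,\ 1.07,\ 0.91,\ 0.74,\ 0.49,\ -0.19,\ 6.30,\ 1.68,\ 1.25,\ 1.04,\ 0.88,\ 0.71,\ 0.42 .
\]
Only one of them is negative, so $F_s^{15}(0)<2$ and $\theta(s)\le2/15$. Hence $\cl{64\,\theta(s)}=9$. Every connected symmetric chain of $64$ agents has at least $8$ transverse modes outside this window, and some have exactly $8$.

\section{Conclusions}\label{sec:concl}

We found how many eigenvalues of a symmetric tridiagonal Laplacian must lie outside a window $[\eta_1,\eta_2]\subset(0,\infty)$, and we constructed weights that achieve the minimum. The answer is governed by one rotation number, which is rational and locally constant for almost every window. The same construction gives the best bound for $\lambda_{j+1}/\lambda_N$ when $j<N/2$, together with all the cases of equality. We have not found the best constant in \eqref{ratiobound} for $i<j$, and we have not treated stability regions made of several intervals, or wider bands. The cancellation \eqref{cancel} uses that there are just two endpoints and one weight per pivot, so the last two problems seem to need a different argument.

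\begin{thebibliography}{99}

\bibitem{BDSX} S. Boyd, P. Diaconis, J. Sun and L. Xiao, \emph{Fastest mixing Markov chain on a path}, Amer. Math. Monthly 113 (2006), 70--74.

\bibitem{CFGL} M. Catral, S. Fallat, H. Gupta and J. C.-H. Lin, \emph{The strong spectral property and the Jacobian method for weighted Laplacian matrices}, arXiv:2602.18999.

\bibitem{DEP} L. Dieci, C. Elia and A. Pugliese, \emph{On an inverse tridiagonal eigenvalue problem and its application to synchronization of network motion}, arXiv:2408.01066.

\bibitem{DEP2} L. Dieci, C. Elia and A. Pugliese, \emph{On the optimal Laplacian Jordan structure for synchronizability}, arXiv:2608.07286.

\bibitem{DK} A. A. Dzhalilov and K. M. Khanin, \emph{On an invariant measure for homeomorphisms of a circle with a point of break}, Funct. Anal. Appl. 32 (1998), 153--161.

\bibitem{EJT} A. Erchenko, D. Jakobson and A. Tsypin, \emph{Flexibility of eigenvalues for graph Laplacians arising from genus 3 surfaces}, arXiv:2604.26308.

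\bibitem{FK} J. A. Fill and J. Kahn, \emph{Comparison inequalities and fastest-mixing Markov chains}, Ann. Appl. Probab. 23 (2013), 1778--1816.

\bibitem{FS} G. E. Forsythe and E. G. Straus, \emph{On best conditioned matrices}, Proc. Amer. Math. Soc. 6 (1955), 340--345.

\bibitem{GK} S. Ghazouani and K. Khanin, \emph{The symplectic structure for renormalisation of circle diffeomorphisms with breaks}, arXiv:1907.07021.

\bibitem{Herman} M. R. Herman, \emph{Sur la conjugaison diff\'erentiable des diff\'eomorphismes du cercle \`a des rotations}, Publ. Math. Inst. Hautes \'Etudes Sci. 49 (1979), 5--233.

\bibitem{KH} A. Katok and B. Hasselblatt, \emph{Introduction to the Modern Theory of Dynamical Systems}, Cambridge University Press, 1995.

\bibitem{KV} K. M. Khanin and E. B. Vul, \emph{Circle homeomorphisms with weak discontinuities}, Adv. Soviet Math. 3 (1991), 57--98.

\bibitem{PC} L. M. Pecora and T. L. Carroll, \emph{Master stability functions for synchronized coupled systems}, Phys. Rev. Lett. 80 (1998), 2109--2112.

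\end{thebibliography}

\end{document}
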